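# Minimax designs for nonparametric regression with bounded average variance — a phase transition at p = 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function $g$, or one of its derivatives, is to be estimated under weighted integrated squared error from observations with Gaussian noise. Bounds are known only for the integral of the variance function and for a weighted $L_p$-norm of $g^{(k)}$, $1\le p<\infty$. We minimize the maximum risk over all estimators and all non-sequential randomized designs whose counts in intervals have variance at most their mean; this includes all designs with independent points. The exact asymptotics of the risk are obtained, with a constant given by a variational problem, and the density to which every optimal sequence of designs converges is found explicitly. If one weight $w$ is used in both the loss and the norm, this density is proportional to $w$ for $p\ge2$, but to $w^\kappa$ with $\kappa<1$ for $p<2$. For regression functions of bounded weighted variation it is uniform, whatever the weight.

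Keywords and phrases: Nonparametric regression, minimax designs, randomized designs, heteroscedasticity, exact asymptotics

AMS Subject Classifications: Primary 62K05; Secondary 62G08, 62C20

## 1 Introduction

Suppose that we observe

$$Y_i=g(t_i)+\sigma(t_i)e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $e_i$ are independent standard normal variables, $g$ and $\sigma$ are unknown, and the points $t_i\in[0,1]$ are chosen before the experiment. The derivative $g^{(v)}$ is estimated under integrated squared error with weight $w$. For a design density $f$, the asymptotic risk of a kernel estimator of order $k$ with the best local bandwidth is proportional to

$$\int_0^1(\sigma^2w/f)^{2(k-v)/(2k+1)}\,\big((g^{(k)})^2w\big)^{(2v+1)/(2k+1)}\,dt\tag{1.2}$$

[see Müller (1984)]. Biedermann and Dette (2000) maximized (1.2) subject to $\int\sigma^2\le\varepsilon$ and $\int(g^{(k)})^2w\le\eta$, and showed that the maximum is smallest for $f\propto w$.

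Their class is a borderline case, because the two exponents in (1.2) add up to exactly one. Replace the second constraint by $\int|g^{(k)}|^pw\le\eta$ with $p<2$, and concentrate $\sigma^2$ and $g^{(k)}$ on the same short interval. Then (1.2) becomes arbitrarily large for every $f$. Yet these are the classes for which local bandwidths matter most. With constant variance and $v=0$, spatially adaptive estimators attain the rate $n^{-2k/(2k+1)}$ on them and linear estimators do not [see Nemirovskii (1985), Lepski, Mammen and Spokoiny (1997), Donoho and Johnstone (1998)]. We therefore ask for which $p$ the weight function is the minimax design, and what replaces it otherwise. To give the question a meaning for all $p$, we take the maximum at each finite $n$ and admit all estimators.

The earlier exact results on this design problem that we know concern $p=2$ and a regular variance function. They rest on the bound of Pinsker (1980), which was extended to heteroscedastic models by Efromovich and Pinsker (1996) and Galtchouk and Pergamenshchikov (2010), and applied to designs by Golubev (1992) and Efromovich (2008). Li and Neykov (2026) concentrate the variance on a short interval in an example which shows that a bound on the average variance need not give the usual minimax rate; their design distribution is fixed. The use of randomized designs against integral constraints is familiar in parametric models [see Waite and Woods (2022), Azriel (2022)]. We know of no previous minimax design, or exact asymptotic risk, for $p<2$ and bounded average variance.

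Section 2 introduces the criterion and two approximation lemmas. In Section 3 we solve the problem for all $1\le p<\infty$, within a class of designs containing all those with independent points. For $p\ge2$ the design of Biedermann and Dette, suitably randomized, remains optimal in this stronger sense. For $p<2$ both the rate and the design change. The proofs borrow renormalization from Donoho and Low (1992), the minimax Bayes method from Pinsker (1980) and Donoho and Johnstone (1998), and the passage from bins to white noise from Brown and Low (1996). The case $p<2$ follows the idea of concentration-compactness [see Lions (1984)].

## 2 The maximum integrated mean squared error and its local approximation

Fix integers $0\le v<k$, numbers $1\le p<\infty$ and $\varepsilon,\eta>0$, and positive continuous weights $w,u$ on $[0,1]$. Let

$$\mathcal F_p=\Big\{(g,\sigma)\in C^k[0,1]\times\mathrm{Lip}[0,1]\ \Big|\ \int\sigma^2\le\varepsilon,\ \int|g^{(k)}|^pu\le\eta\Big\}.$$

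As in Biedermann and Dette (2000), where $p=2$ and $u=w$, the Lipschitz constant is unrestricted. Our upper bounds use only the measurability of $\sigma$, so any Hölder exponent would give the same results.

A *design* $\mathcal D_n$ is a distribution of $(t_1,\dots,t_n)$; the points are drawn independently of the errors. Its *mean measure* is $\mu_n(I)=n^{-1}E\#\{i\mid t_i\in I\}$, and its risk is

$$R_n(\mathcal D_n)=\inf_{\hat g}\ \sup_{(g,\sigma)\in\mathcal F_p}E\int_0^1(\hat g-g^{(v)})^2w .$$

By Jensen's inequality, estimators may be randomized without changing $R_n$. Designs have to be randomized. Indeed, at fixed points one can make $\sigma(t_i)\ge A\sqrt n$ for any $A$, and the alternatives $g(t)=\pm At^v$ then give $R_n=\infty$.

We call a design *underdispersed* if the number of points in each interval has variance at most its mean. Designs with independent points and randomly shifted quantile grids are examples.

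Define

$$m=2(k-v)+1-\frac2{\min(p,2)},\quad \beta=\frac m{m+2v+1},\quad\gamma=\frac{2(1-\beta)}p,\quad\theta=(1-\beta-\gamma)_+ .$$

Thus $m\ge1$, and $\beta+\gamma>1$ exactly when $p<2$. Put

$$\varphi=(wu^{-\gamma})^{1/(\beta+\theta)},\qquad f^*=\frac{\varphi}{\int\varphi},\qquad\rho_n=\eta^\gamma\Big(\frac\varepsilon n\Big)^\beta\Big(\int\varphi\Big)^{\beta+\theta}.\tag{2.1}$$

These quantities arise from a change of scale. On an interval where $w$, $u$ and the design density $f$ are constant, write

$$t=t_0+hx,\qquad g(t)=AG(x),\qquad\sigma^2(t)=A^2N\tau^2(x),\qquad N=nfh.\tag{2.2}$$

The loss, the roughness $\int|g^{(k)}|^pu$ and the integral $\int\sigma^2$ equal the unweighted integrals $\int(\hat G-G^{(v)})^2$, $J(G):=\int|G^{(k)}|^p$ and $\int\tau^2$, multiplied respectively by

$$a_1=wA^2h^{1-2v},\qquad a_2=uA^ph^{1-kp},\qquad a_3=nfA^2h^2 .$$

Comparing exponents gives

$$a_1=\varphi^{\beta+\theta}\,(a_3/nf)^\beta\,a_2^\gamma\,h^\theta.\tag{2.3}$$

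Let $\omega=1$ if $p<2$, and $\omega=f^*h$ if $p\ge2$. We determine $A$ and $h$ by the first two of the equations

$$a_2=\eta\omega,\qquad a_3=\varepsilon\omega,\qquad a_1=\rho_n\omega\,(f^*/f)^\beta;\tag{2.4}$$

the third then follows from (2.3). Since $h\asymp n^{-1/(m+2v+1)}$, we have $h\to0$ and $N\to\infty$.

For a polynomial $\Pi$ of degree less than $k$, let $\mathcal K(T,\Pi)$ be the set of $G\in C^k(\mathbb R)$ with $G=0$ on $(-\infty,0]$ and $G=\Pi$ on $[T,\infty)$. A *local model* consists of a finitely supported prior $\pi$ on some $\mathcal K(T,\Pi)$ and a positive step function $\tau$ on an equidistant partition of $[0,T]$. Let $r(\pi,\tau)$ be the Bayes risk for estimating $G^{(v)}$, under squared $L_2[0,T]$ loss, from

$$dZ=G\,dx+\tau\,dW,\qquad0\le x\le T,\tag{2.5}$$

where $W$ is a Brownian motion. Taking suprema over all local models, of all lengths $T$, define

$$C=\begin{cases}\sup\{r(\pi,\tau)\mid\int\tau^2\le1,\ J(G)\le1\ \ \pi\text{-a.s.}\}&\text{if }p<2,\\[2pt]\sup\{r(\pi,\tau)/T\mid\int\tau^2\le T,\ E_\pi J(G)\le T\}&\text{if }p\ge2.\end{cases}\tag{2.6}$$

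This constant is positive and depends only on $k,v,p$. For $p\ge2$, any local model with $E_\pi J>0$ can be rescaled to satisfy both constraints with equality. Hence (2.3), with $w=u=nf=1$, shows that every local model satisfies

$$r(\pi,\tau)\le CT^\theta\Big(\int\tau^2\Big)^\beta(E_\pi J)^\gamma\le C\Big(\theta T+\beta\int\tau^2+\gamma E_\pi J\Big)\qquad(p\ge2).\tag{2.7}$$

A *sample of rate* $N'\in\mathbb N$ on an interval with integer end points has one uniformly distributed point $x_i$ in each cell $[i/N',(i+1)/N')$, independently. Thus $E\sum\psi(x_i)=N'\int\psi$. In the units (2.2) the responses are

$$X_i=G(x_i)+\sqrt N\,\tau(x_i)e_i.\tag{2.8}$$

Below, $\|\cdot\|$ is the $L_2$-norm, and $c$ denotes constants depending only on $k,v,p$.

**Lemma 2.1** *Let $P_I$ be the least squares polynomial of degree less than $k$ fitted to the data (2.8) in an interval $I$ of length $\ell$. If $N'\ell$ exceeds a constant depending on $k$, then $P_I=G+b_I+\xi_I$ on $I$. Given the design, $b_I$ is nonrandom and $\xi_I$ is a centred Gaussian polynomial. For $j<k$,*

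$$\sup_I|b_I^{(j)}|\le c\,\ell^{k-j-1}\int_I|G^{(k)}|,\qquad E\sup_I|\xi_I^{(j)}|^2\le c\,\ell^{-2j-2}\frac N{N'}\int_I\tau^2 .$$

**Proof:** Map $I$ onto $[0,1]$ and use an orthonormal polynomial basis. The normalized Gram matrix consists of Riemann sums and tends to the identity as $N'\ell\to\infty$, uniformly in the positions of the points. Hence $P_I^{(j)}(x)$ is a linear combination of the responses with coefficients bounded by $c\,\ell^{-j}/(N'\ell)$. This gives the second estimate. The fit reproduces the Taylor polynomial of $G$, and the $j$th derivative of the remainder is at most $\ell^{k-j-1}\int_I|G^{(k)}|$. This gives the first. □

The next lemma transfers risk bounds from (2.5), where $\tau$ is known, to (2.8), where it is unknown and arbitrarily rough.

**Lemma 2.2** *Fix $T\in\mathbb N$, a polynomial $\Pi$ of degree less than $k$, a nonempty union $B\subset[0,T]$ of unit intervals with integer end points, and positive numbers $J_0,V_0,D,s,\vartheta$. Put $\mathcal K=\{G\in\mathcal K(T,\Pi)\mid J(G)\le J_0\}$. Let $\Gamma$ be continuous and nondecreasing in both arguments, and assume that*

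$$r(\pi,\tau)\le E_\pi\Gamma\Big(J(G),\int\tau^2\Big)$$

*for all local models supported in $\mathcal K$ with $\int\tau^2\le V_0+4s$. Suppose that the unit intervals of $[0,T]$ carry independent samples (2.8) with regression function $F$ and $N'=N$, where $N$ may depend on the interval. Then there are estimators $\check F$ such that, as the smallest rate tends to infinity,*

$$E\min\{\|\check F-F_0^{(v)}\|^2,D^2\}\le\Gamma\Big(J(F_0),\int\tau^2+4s\Big)+s+D^2\vartheta|B|s^{-1/2}+o(1),$$

*uniformly over $F_0\in\mathcal K$ and measurable $F,\tau$ with $|F-F_0|\le\vartheta1_B$ and $\int\tau^2\le V_0$.*

**Proof:** The set $\mathcal K$ is bounded in $W_1^k[0,T]$. It is therefore uniformly bounded, and totally bounded for the norm $\|G\|+\|G^{(v)}\|$. For a small $s'>0$, choose a finite set $\mathcal N\subset\mathcal K$ such that each $F_0\in\mathcal K$ has an $F_1\in\mathcal N$ with

$$\|F_0-F_1\|+\|F_0^{(v)}-F_1^{(v)}\|+|J(F_0)-J(F_1)|\le s'.$$

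Divide $[0,T]$ into bins $\Delta_j$ of length $\delta$, with $1/\delta\in\mathbb N$, and let $\bar F$ be the function of bin averages of $F$. Take $\delta$ so small that $\|\bar F_1-F_1\|\le s'$ on $\mathcal N$.

*The estimator.* Let $[y]$ denote $y$ clipped at $\pm N^{3/4}$, and put

$$S_j=N^{-1}\sum_{x_i\in\Delta_j}[X_i],\qquad V_j=N^{-2}\sum_{x_i\in\Delta_j}[X_i]^2.$$

With independent uniform variables $\alpha_j$ on $[0,1]$, define on $\Delta_j$

$$\tilde\tau^2=\frac sT\Big\lceil\frac{TV_j}{s\delta}+1+\alpha_j\Big\rceil+\frac s{|B|}1_B .$$

Then $\delta\tilde\tau^2-V_j\ge s\delta/T$ and $\int\tilde\tau^2\le\sum V_j+4s$. Add to $S_j$ a conditionally independent $N(0,\delta\tilde\tau^2-V_j)$ variable. Take the results as the increments of a process $Z$ over the bins, and interpolate by Brownian bridges with scale $\tilde\tau$.

Only finitely many of the possible $\tilde\tau$ satisfy $\int\tilde\tau^2\le V_0+4s$. For each of them, the minimax theorem for finite parameter sets gives an estimator in the model (2.5) with risk at most $\Gamma(J(F_1),\int\tilde\tau^2)+s'$ at every $F_1\in\mathcal N$. Apply it to $Z$ to obtain $\check F$. For all other $\tilde\tau$, put $\check F=0$.

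*The limit of $(S_j,V_j)$.* Consider any sequence of admissible $(F_0,F,\tau)$ with rates tending to infinity, and let

$$z_{ij}=N^{-1}[\sqrt N\tau(x_i)e_i]\,1\{x_i\in\Delta_j\}.$$

The vectors $(z_{ij})_j$ are independent and centred, have diagonal covariance matrices, and satisfy $|z_{ij}|\le N^{-1/4}$. Moreover $\nu_j:=\sum_iEz_{ij}^2\le\int_{\Delta_j}\tau^2$. Passing to a subsequence, we may assume that $F_1$ is fixed and that $\bar F$, $\nu_j$ and $\int\tau^2$ converge. We keep the same symbols for the limits.

By Lindeberg's theorem, the sums $\sum_iz_{ij}$ converge jointly to independent $N(0,\nu_j)$ variables. Also $\sum_iz_{ij}^2\to\nu_j$ in probability, since its variance is $O(N^{-1/2})$.

The differences $[X_i]-[\sqrt N\tau(x_i)e_i]$ are bounded by $\sup|F|=O(1)$. They equal $F(x_i)$ unless $|\sqrt N\tau(x_i)e_i|>N^{3/4}-\sup|F|$, and by Chebyshev's inequality the expected number of these exceptions in a bin is $O(N^{1/2})$. Finally, $N^{-1}\sum_{x_i\in\Delta_j}F(x_i)$ has mean $\int_{\Delta_j}F$ and variance $O(1/N)$. Hence $V_j\to\nu_j$ in probability, and the $S_j$ converge jointly to independent normal variables with means $\int_{\Delta_j}\bar F$ and variances $\nu_j$.

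*The risk.* Owing to the $\alpha_j$ and the added noise, the conditional law of $(\tilde\tau,Z)$ given $(S_j,V_j)_j$ is continuous in total variation. The expected truncated loss at $F_1$ therefore converges to its value under the limit law. Under that law $\int\tilde\tau^2\le\int\tau^2+4s$ and, given $\tilde\tau$, we have $dZ=\bar F\,dx+\tilde\tau\,dW$. The total variation distance from the model with drift $F_1$ is at most

$$\Big\|\frac{\bar F-F_1}{\tilde\tau}\Big\|\le\vartheta|B|s^{-1/2}+2s'(T/s)^{1/2}.$$

Here we used that bin averaging is a contraction in $L_2(\tilde\tau^{-2}dx)$, that $\tilde\tau^2\ge s/|B|$ on $B$, and that $\tilde\tau^2\ge s/T$ everywhere. Replacing the target $F_1^{(v)}$ by $F_0^{(v)}$ adds at most $2Ds'$ to the truncated loss. Since $\Gamma$ is uniformly continuous on bounded sets, the terms involving $s'$ contribute at most $s$ if $s'$ is small. □

## 3 Designs minimizing the maximum risk over all estimators

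For a nonnegative function $f$, put

$$\Phi(f)=\operatorname*{ess\,sup}_{[0,1]}\,(f^*/f)^\beta\quad\text{if }p<2,\qquad\Phi(f)=\int_0^1(f^*/f)^\beta f^*\quad\text{if }p\ge2 .$$

**Theorem 3.1** *Consider the Gaussian model (1.1) and the class $\mathcal F_p$, $1\le p<\infty$. The constant $C$ in (2.6) is finite, and*

$$\inf\{R_n(\mathcal D_n)\mid\mathcal D_n\text{ underdispersed}\}=(C+o(1))\,\rho_n .$$

*The mean measures of every sequence of underdispersed designs attaining this value converge weakly to the distribution with density $f^*$ in (2.1). More precisely:*

*(1) There are designs with independent, almost surely distinct points such that $\limsup R_n(\mathcal D_n)/\rho_n\le C$. The order $n^{-\beta}$ is already attained by a linear estimator.*

*(2) Let $\mu_n\to\mu$ weakly, and let $f$ be the density of the absolutely continuous part of $\mu$. If the designs are underdispersed, then*

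$$\liminf R_n(\mathcal D_n)/\rho_n\ge C\,\Phi(f).$$

*For arbitrary non-sequential designs the same holds with $C$ replaced by a positive constant depending only on $k,v,p$.*

For $u=w$ the optimal density is

$$f^*\propto w^\kappa,\qquad\kappa=1-\frac{2v+1}m\Big(\frac2p-1\Big)_+.\tag{3.1}$$

Thus a nonconstant weight function is the minimax design density if and only if $p\ge2$. For $p<2$, no estimator and no non-sequential design improves on the order of a linear estimator.

**Proof:** Since $\int f\le1$, we have $\Phi(f)\ge1$, with equality only if $\mu$ has density $f^*$; for $p\ge2$ this is Jensen's inequality. By weak compactness, all assertions therefore follow from (1) and (2). In particular, $C<\infty$ follows from (2) and the linear estimator. Neither of those two arguments uses the finiteness of $C$, so we may assume it elsewhere.

The risk increases with $w$ and decreases with $u$. In both steps we replace $w,u$ by upper or lower step approximations on $Q$ equal intervals, called *pieces*. At the end we let $Q\to\infty$, whereupon $f^*$ and $n^\beta\rho_n$ converge uniformly to their original values.

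**(1)** Fix a small $\zeta>0$ with $1/\zeta\in\mathbb N$. Constants $c_\zeta$ may also depend on $\zeta$. Rescale each piece by (2.2) and (2.4) with $f=f^*$. Round $h$ and $N$ so that $\zeta N$ is an integer and each rescaled piece is a union of *blocks* of length $H=\zeta^{-2}$ with integer end points. The resulting factors $1+o(1)$ are absorbed by first enlarging $\varepsilon$ and $\eta$ by the factor $1+\zeta$. On the disjoint union $\Omega$ of the rescaled pieces,

$$\int_\Omega|G^{(k)}|^p\omega\le1,\qquad\int_\Omega\tau^2\omega\le1,\qquad\text{and}\quad\int_\Omega\omega=1\ \text{ if }p\ge2.\tag{3.2}$$

The loss is $(1+o(1))\rho_n\|\hat G-G^{(v)}\|_\omega^2$, where $\|\cdot\|_\omega$ is the norm of $L_2(\Omega,\omega\,dx)$.

Call the first and last $L$ blocks of each piece its *margins*; the integer $L$ will be chosen independently of $n$. The design consists of three independent samples:

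- a main sample of rate $N$;
- a pilot sample of rate $\zeta N$;
- a sample of rate $N\lceil\log n\rceil$ on the margins.

It has at most $(1+2\zeta)n$ points for large $n$. We shall bound the limit superior of $\sup E\|\hat G-G^{(v)}\|_\omega^2$ by a number arbitrarily close to $C$ when $\zeta$ is small. Since $\rho_n\propto n^{-\beta}$, a diagonal argument then proves (1).

*Preliminary fits.* By Lemma 2.1, Hölder's inequality and (3.2), a piecewise fit on intervals of length $\ell$ satisfies

$$\|b^{(v)}\|_\omega^2\le c\,\ell^m,\qquad E\|\xi^{(v)}\|_\omega^2\le c\,\ell^{-2v-1}N/N'.\tag{3.3}$$

With $\ell=1$ and $N'=N$ this is the linear estimator announced in (1). With $\ell=\zeta$ and the third sample, it gives an estimator on the margins with risk at most $c\zeta+o(1)$.

From now on $P=G+b+\xi$ is the *coarse fit*, computed blockwise from the pilot sample. By (3.3), $E\|\xi^{(v)}\|_\omega^2\le c\zeta$. For $\vartheta>0$, call a block $I$ *bad* if $\|G^{(k)}\|_{L_p(I)}+\sup_I|\xi_I|>\vartheta$. Lemma 2.1 and Markov's inequality give

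$$E\sum_{I\text{ bad}}\omega|_I\le c(\vartheta^{-p}+\vartheta^{-2}).\tag{3.4}$$

The coarse fit also allows us to truncate the loss. On any union of blocks, let $\hat G$ be the projection of an estimate $\check G$ onto the $L_2$-ball with centre $P^{(v)}$ and radius $D/2$. If $\|b^{(v)}\|\le D/2$ there, this ball contains $G^{(v)}+\xi^{(v)}$, and so

$$\|\hat G-G^{(v)}\|\le\min\{\|\check G-G^{(v)}\|,D\}+2\|\xi^{(v)}\|.\tag{3.5}$$

*Refinement on a bounded set.* Let $U$ be a union of disjoint intervals, each consisting of at least two blocks. Suppose that $U$ is chosen independently of the main sample and that $T=|U|$ is bounded independently of $n$. Let $B$ be the union of the end blocks of these intervals.

On each end block $I$, expand $P_I$ about the left end point and round its coefficients to $\vartheta\mathbb Z$, obtaining $\tilde P_I$. Replace $G$ on $I$ by $G_0=\chi G+(1-\chi)\tilde P_I$, where $\chi$ is a fixed smooth function equal to $0$ near the outer end and to $1$ near the inner end. Put $G_0=G$ on $U\setminus B$. If no end block is bad, Lemma 2.1 and Leibniz's rule give

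$$|(G_0-G)^{(j)}|\le c_\zeta\vartheta1_B\quad(j<k),\qquad\int_U|G_0^{(k)}|^p\le J_U:=\big(\|G^{(k)}\|_{L_p(U)}+c_\zeta\vartheta|B|\big)^p.$$

Lay the intervals side by side on $[0,T]$. Working from left to right, subtract a polynomial from $G_0$ on each, so that the result $F_0$ vanishes near $0$ and is of class $C^k$. Then $F_0\in\mathcal K(T,\Pi)$ for some $\Pi$. The subtracted polynomials and $\Pi$ are determined by $U$ and the pilot sample, and their coefficients lie in $\vartheta\mathbb Z$.

Subtract the same polynomials from the responses of the main sample. Apply Lemma 2.2, with $c_\zeta\vartheta$ in place of $\vartheta$, using the estimate $0$ if $\mathcal K$ is empty. Adding back the $v$th derivatives of the polynomials gives an estimate $\check G$ on $U$. Suppose that no end block is bad, $J_U\le J_0$ and $\int_U\tau^2\le V_0$. Then, conditionally on $U$ and the pilot sample,

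$$E\min\{\|\check G-G^{(v)}\|_{L_2(U)}^2,D^2\}\le\Gamma\Big(J_U,\int_U\tau^2+4s\Big)+s+c_\zeta\vartheta|B|\Big(D+\frac{D^2}{\sqrt s}\Big)+o(1).\tag{3.6}$$

The term $o(1)$ is uniform. Indeed, $J(F_0)\le J_0$ bounds the coefficients of $\Pi$, so only finitely many triples $(T,B,\Pi)$ occur.

*The case $p<2$.* Here $\omega=1$. We show that only a bounded number of blocks need refinement. By (3.3), we can fix $D=D(\zeta)$ with $\|b^{(v)}\|\le D/2$ on all of $\Omega$.

Compute a second fit from the pilot sample, with $\ell=\zeta$. Let $d_I$ be the $v$th derivative of its difference from $P$ on the block $I$. Given the design, $d_I$ is Gaussian with some mean $\bar d_I$, and Lemma 2.1 gives

$$\sum_I\|\bar d_I\|^p\le c_\zeta,\qquad E\sum_I\|d_I\|^2\le c_\zeta .$$

A normal density of any variance is at most $1/(4y)$ at distance $y$ from its centre. Projecting $d_I$ onto the direction of $\bar d_I$, we obtain for $\lambda>0$, given the design,

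$$\Pr(\|d_I\|\le\lambda)\le\min\{1,2\lambda/\|\bar d_I\|\}\le(2\lambda/\|\bar d_I\|)^{2-p}.$$

Hence, for $\lambda$ small enough,

$$E\sum_I\|\bar d_I\|^2\,1\{\|d_I\|\le\lambda\}\le c_\zeta(2\lambda)^{2-p}\le\zeta .$$

The squared bias of the second fit is at most $c\zeta$, by (3.3). It follows that the expected squared error of $P^{(v)}$ on the blocks with $\|d_I\|\le\lambda$ is at most $c\zeta$.

Let $\mathcal A$ be the set of blocks outside the margins with $\|d_I\|>\lambda$. Choose $M$ such that $\Pr(\#\mathcal A>M)\le\zeta/D^2$ for all $(G,\tau)$. Next choose $\vartheta$ such that

$$2MH\,c_\zeta\vartheta\,(1+D+D^2\zeta^{-1/2})\le\zeta,$$

with $c_\zeta$ as in the refinement step. Draw $l$ uniformly from $\{1,\dots,L\}$. Let $U$ be the union of all blocks within $l$ steps of a block of $\mathcal A$ in the same piece. The end blocks of the components of $U$ are exactly $l$ steps from $\mathcal A$. Given the pilot sample, each block is therefore an end block with probability at most $1/L$. By (3.4), for large $L$ the probability of a bad end block is at most $\zeta/D^2$.

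If $\#\mathcal A>M$, put $\check G=0$ on $U$. Otherwise $|U|\le M(2L+1)H$ and $|B|\le2MH$. If $U$ is not empty, we then refine on it with

$$s=\zeta,\qquad V_0=1,\qquad J_0=(1+\zeta)^p,\qquad\Gamma\equiv(1+4\zeta)C .$$

The hypothesis of Lemma 2.2 follows from (2.6) on dividing $G$ and $\tau$ by $\sqrt{1+4\zeta}\ge1+\zeta$. Outside $U$, let $\check G$ be the margin estimator on the margins and $P^{(v)}$ elsewhere. The preceding bounds and (3.6) give

$$E\min\{\|\check G-G^{(v)}\|^2,D^2\}\le C+c\zeta+o(1).$$

By (3.5), applied on $\Omega$, the projected estimator has risk at most $C+c\sqrt\zeta+o(1)$.

*The case $p>2$.* Group the blocks of each piece into runs $U$ of $L$ consecutive blocks, with a uniformly random offset, and put $T=LH$. Incomplete runs lie in the margins, and we use the margin estimator there. On a complete run, let $j_U=T^{-1}\int_U|G^{(k)}|^p$. Lemma 2.1 and Hölder's inequality give $\|b^{(v)}\|_{L_2(U)}^2\le c_\zeta Tj_U^{2/p}$.

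With this $c_\zeta$, choose $M$ so that $4c_\zeta M^{2/p}\le\zeta M$, and put $D^2=4c_\zeta TM^{2/p}$. Refine each complete run separately, with

$$s=\zeta T,\qquad V_0=MT,\qquad J_0=(M+1)T,\qquad\Gamma(J,V)=C(\theta T+\beta V+\gamma J),$$

as permitted by (2.7), and project as in (3.5). The error on $U$ is at most $e_U+2\|\xi^{(v)}\|_{L_2(U)}$. Here $e_U$ is the minimum in (3.5) if $j_U\le M$, and $e_U=D/2+\|b^{(v)}\|_{L_2(U)}$ otherwise. There are three kinds of runs.

- If $j_U>M$ or $\int_U\tau^2>MT$, the choice of $M$ gives $e_U^2\le\zeta\int_U(|G^{(k)}|^p+\tau^2)$.
- Among the other runs, those with a bad end block have $e_U^2\le MT$. By (3.4), their expected total $\omega\,dx$-measure is at most $2Hc(\vartheta^{-p}+\vartheta^{-2})$. Choose $\vartheta$ so large that this is at most $\zeta/M$.
- For the remaining runs, choose $L$ so large that $J_U\le T(j_U+\zeta)$ and that the third term of (3.6), which is $O(\sqrt T)$, is at most $\zeta T$. The conditional expectation of $e_U^2$ is then at most $C\int_U(\theta+\beta\tau^2+\gamma|G^{(k)}|^p)+c\zeta T+o(1)$.

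Sum with the weights $\omega$, and use (3.2) and $\theta+\beta+\gamma=1$. By Minkowski's inequality, the risk is again at most $C+c\sqrt\zeta+o(1)$.

*The case $p=2$.* We use Pinsker's filter $\psi(y)=(1-|y/y_0|^{k-v})_+$. Put $S=\psi/(1-\psi)$, and choose $y_0$ so that $\int y^{2k}S=2\pi$. Then

$$C_0:=\frac1{2\pi}\int y^{2v}\psi=y_0^{2(v-k)}+\frac1{2\pi}\int y^{2v}\psi^2=\frac{(2k+1)^{1-\beta}}{2v+1}\Big(\frac{k-v}{\pi(k+v+1)}\Big)^\beta.\tag{3.7}$$

Approximate $\psi$ from above by an even function in $C_c^\infty$ which is at most $1$ and equals $1$ near zero. Cut off its inverse Fourier transform far from the origin, and restore the moments of order less than $k$ by a small correction. This gives kernels $K\in C_c^\infty$ which reproduce polynomials of degree less than $k$, and for which

$$C_K=\sup_y|y|^{2(v-k)}|1-\hat K(y)|^2+\|K^{(v)}\|^2$$

exceeds $C_0$ by as little as we please.

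Take $L=1$, and $\zeta$ so small that $K$ is supported in $[-H,H]$. For $x$ in a block $I$ outside the margins, use the main sample to form

$$\hat G(x)=P_I^{(v)}(x)+N^{-1}\sum_iK^{(v)}(x-x_i)\{X_i-P_I(x_i)\}.$$

Given the pilot sample, this has mean $K*G^{(v)}(x)$ and variance at most

$$\int K^{(v)}(x-y)^2\{\tau^2(y)+N^{-1}(G-P_I)^2(y)\}\,dy .$$

By Lemma 2.1 and Taylor's formula on $I$ and its two neighbours, the second term contributes $O(1/N)$ to the risk. For the bias, extend $G^{(k)}$ by zero outside the piece and apply Plancherel's theorem. By (3.2) the risk, including the margins, is at most $C_K+c\zeta+o(1)$.

It remains to see that $C_0\le C$. Let $X$ be a stationary Gaussian process with covariance $(2\pi)^{-1}\int e^{ixy}S_M(y)\,dy$, where $S_M=\min(S,M)$. Take $\tau=1$ and $G=\chi X$. Here $0\le\chi\le1$ is smooth, supported in $[0,T]$ and equal to $1$ on $[1,T-1]$, with derivatives bounded independently of $T$. Then $EJ(G)<T$ for large $T$.

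The observation (2.5) can be generated from $X\,dx+dW$ by multiplying by $\chi$ and adding noise. By Wiener's filtering formula, the Bayes risk is therefore at least

$$\frac{T-2}{2\pi}\int\frac{y^{2v}S_M}{1+S_M}.$$

Condition the prior on a large ball of $C^k$, and then discretize it. This gives a finitely supported prior and lowers the Bayes risk arbitrarily little, because the Gaussian tails are negligible and, on the ball, the loss is bounded and the laws of $Z$ converge in total variation. Letting $T\to\infty$ and then $M\to\infty$ gives $C\ge C_0$. This proves (1). Together with (2), it also shows that $C=C_0$ for $p=2$.

**(2)** The idea is to make the variance proportional to the expected number of design points, which cancels any fine structure of the design.

On each closed piece $I$, rescale by (2.4) with the density $f_Q=\mu(I)/|I|+1/Q$. Fix a local model admissible in (2.6) and a small $\zeta>0$. Refine the partition of $[0,T]$ into bins $\Delta_j$ of a small length $\delta$, on which $\tau=\tau_j$. For each window $[z,z+hT]\subset I$, put

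$$n_j=(1+\zeta)\,n\mu_n(z+h\Delta_j)+\zeta nh\delta,\qquad\sigma_z^2=A^2\tau_j^2n_j/\delta\quad\text{on }z+h\Delta_j .$$

*The risk in one window.* Let $g(t)=AG((t-z)/h)$ with $G\sim\pi$, and let $\sigma\ge\sigma_z$ on the window. By underdispersion and Chebyshev's inequality, the $j$th bin contains more than $n_j$ points with probability at most $1/(\zeta^2nh\delta)$. This tends to zero uniformly in $z$.

If no bin does so, the precisions $A^2/\sigma^2(t_i)$ in the $j$th bin add up to at most $\delta/\tau_j^2$. Add one fictitious observation per bin to obtain equality; this can only reduce the Bayes risk. Given the design, we now have a Gaussian shift experiment on the finite support of $\pi$. It is determined by the Gram matrix of the differences of the support points, and its Bayes risk is continuous in that matrix. As $\delta\to0$, the matrix tends to that of (2.5), uniformly in the positions of the points. For small $\delta$ and large $n$, the Bayes risk on each window is thus at least

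$$a_1\{r(\pi,\tau)-\zeta\}=\rho_n\omega\,(f^*/f_Q)^\beta\{r(\pi,\tau)-\zeta\}.\tag{3.8}$$

*The cost in variance.* Integrating over the admissible $z$, we have $\int\mu_n(z+h\Delta_j)\,dz\le h\delta\mu_n(I)$. Since $\limsup\mu_n(I)<f_Q|I|$, for small $\zeta$ and large $n$,

$$\iint\sigma_z^2\,dt\,dz\le nA^2h^2\{(1+\zeta)\mu_n(I)+\zeta|I|\}\int\tau^2\le(1-\zeta)\,\varepsilon\omega|I|\int\tau^2.\tag{3.9}$$

*The case $p<2$.* Take the piece on which $f^*/f_Q$ is largest. By (3.9), it contains a window with $\int\sigma_z^2<\varepsilon$ when $n$ is large. There is then a Lipschitz function $\sigma\ge\sigma_z$ with $\int\sigma^2\le\varepsilon$. By (2.4), the prior on this one window is supported in $\mathcal F_p$. Hence (3.8) gives

$$\liminf R_n/\rho_n\ge\{r(\pi,\tau)-\zeta\}\,\Phi(f_Q).$$

*The case $p\ge2$.* After multiplying $G$ and $\tau$ by a factor slightly below one, we may assume that $E_\pi J<T$. By (3.9), each piece has a residue class of $z$ modulo $hT$ whose windows satisfy $\sum_z\int\sigma_z^2\le(1-\zeta)\varepsilon f^*|I|$. There are $|I|/(hT)+O(1)$ of these windows, and they do not overlap. Choose a common Lipschitz majorant $\sigma$ of all these $\sigma_z$ with $\int\sigma^2\le\varepsilon$, and let

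$$g(t)=\sum_zAG_z((t-z)/h)$$

with independent $G_z\sim\pi$, the sum extending over all pieces.

Each summand is nonrandom outside its window, so the Bayes risks (3.8) add. By (2.4) and the law of large numbers, $(g,\sigma)\in\mathcal F_p$ with probability tending to one. We may project any estimator onto the convex hull of the possible $g^{(v)}$, whose squared diameter is $O(\rho_n)$. The exceptional event then contributes $o(\rho_n)$, and

$$\liminf R_n/\rho_n\ge T^{-1}\{r(\pi,\tau)-\zeta\}\,\Phi(f_Q).$$

In both cases, let $\zeta\to0$ and take the supremum over local models. As $Q\to\infty$, Lebesgue's differentiation theorem gives $f_Q\to f$ almost everywhere. Thus $\liminf\Phi(f_Q)\ge\Phi(f)$, using Fatou's lemma if $p\ge2$. This proves (2) for underdispersed designs.

For an arbitrary design, use a fixed two-point prior and a single bin. By Markov's inequality, a window contains at most $2n_1$ points with probability at least $1/2$. On this event the two hypotheses have bounded Kullback–Leibler distance. Hence (3.8) holds with a positive constant in place of $r(\pi,\tau)-\zeta$, and the rest of the argument is unchanged. □

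**Example 3.2.** Let $u=w$. By (3.1), the uniform distribution is the minimax design for every weight exactly when $p=2(v+1)/(k+1)$. The simplest instance is $k=p=1$, $v=0$, where $g$ has bounded weighted variation. The minimax risk over underdispersed designs is then

$$(C+o(1))\,\eta\sqrt{\varepsilon/n},\qquad0.22<C\le0.5 .$$

For the lower bound on $C$, take $T=2$, $\tau^2=1/2$, and a smoothed unit jump placed near $0$ or near $2$ with equal probabilities. The Bayes risk tends to $\{1-E\tanh(1+e_1)\}/2\approx0.2248$. For the upper bound, apply the kernel $e^{-|x|}/2$ to $dZ$ on $[0,T]$ and to the known values of $G$ outside. Its integrated variance and squared bias are each at most $1/4$.

Theorem 3.1 also measures the cost of keeping the design $w$ when $p<2$. Define the asymptotic efficiency of a sequence of designs as $\limsup C\rho_n/R_n(\mathcal D_n)$. For underdispersed designs with limit density $f$, it is at most $1/\Phi(f)$. Table 3.1 lists this bound for $f\propto w$ and $w(t)=e^{4t}$.

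| $k$ | $v$ | $p$ | $\beta$ | $\kappa$ | efficiency at most |
|---|---|---|---|---|---|
| 1 | 0 | 3/2 | 5/8 | 4/5 | 0.69 |
| 1 | 0 | 1 | 1/2 | 0 | 0.28 |
| 2 | 0 | 1 | 3/4 | 2/3 | 0.48 |
| 2 | 1 | 1 | 1/4 | −2 | 0.32 |

Table 3.1. *Rate exponent $\beta$, exponent $\kappa$ of the minimax density $w^\kappa$, and an upper bound for the asymptotic efficiency of the design $w(t)\propto e^{4t}$.*

The loss is substantial in each case. In the last row the minimax design even takes the fewest observations where the weight is largest, because the constraint on $g$ is strongest there.

Two questions remain open. We have a closed form for $C$ only when $p=2$, namely (3.7). We also do not know whether designs that are not underdispersed can reduce the constant; by Theorem 3.1 they can gain at most a factor depending on $k$, $v$ and $p$.
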